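# A Dichotomy for Efficient PAC-Learning of Strategic Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundaram, Vullikanti, Xu and Yao (2021) proved that empirical risk minimization for strategic linear classification is tractable when preferences are "essentially adversarial" and NP-hard in general. They left open whether some other algorithm can learn efficiently. We answer this question for every set $R$ of rational preferences and every $\ell_p$ cost with rational $1<p<\infty$.

(1) If $R$ has at most one positive and at most one negative value, a non-linear classifier can be learned in polynomial time. In contrast, finding an accurate linear classifier is NP-hard as soon as $|R|\ge2$.

(2) For every other $R$, no polynomial-time learner exists unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, even if it may output arbitrary circuits. The assumption is exact: a polynomial-time learner with advice exists if and only if this inclusion holds.

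## 1 Introduction

People who are subject to a decision rule often adjust their features to obtain the decision they want. They need not want the same decision, or want it equally. One applicant may spend twice as much as another to pass a screening test, while a third would pay to fail it.

Sundaram et al. (2021), abbreviated SVXY below, model this by attaching a preference $r\in R$ to each labeled point $(x,y)$. At test time the point pays up to $|r|$ to move to a feature that is classified as $\operatorname{sgn}(r)$. For linear classifiers in $\mathbb R^d$ and a common norm cost, they show that the strategic VC-dimension is $d+1$, so few samples are needed.

Their computational characterization (Theorems 4 and 5 of the conference version) concerns one algorithm, *strategic empirical risk minimization* (SERM). On separable data, SERM takes polynomial time if every negative point has a preference at least as large as that of every positive point. Without this condition it is NP-hard for the Euclidean cost.

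Hardness of SERM does not imply hardness of learning, because a learner may publish a non-linear rule. SVXY pose the existence of other efficient learners as an open problem. We show that such learners exist for some preference sets on which SERM is hard, and we determine exactly which.

### 1.1 Overview of Our Results

**The Dichotomy.** Our main result is the following. Its terms are defined in Section 2.

**Theorem 1.** *Fix a rational $p\in(1,\infty)$ and a nonempty $R\subseteq\mathbb Q$. Consider separable strategic linear classification with preferences in $R$ and cost $\|z-x\|_p$.*

1. *If $R$ has at most one positive and at most one negative element, the problem is efficiently PAC-learnable.*
2. *Otherwise, it is efficiently PAC-learnable with advice if and only if $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

This inclusion would collapse the polynomial hierarchy (Yap, 1983). Theorem 1 follows from Theorems 2–4.

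- **More instances are tractable.** For any norm with a computable dual, the condition of SVXY is needed only between points that prefer the same label (Theorem 2). This covers $R=\{-1,0,1\}$ with no relation between preferences and labels, where SERM is NP-hard (Proposition 1).
- **The other preference sets are hard for every learner.** Two preferences of the same sign, such as $R=\{1,2\}$, suffice. Hardness holds with an inverse-polynomial margin. It extends to the second hard case of SVXY, which has instance-wise costs (Theorem 3).

**Limits of the Lower Bound.**

- Efficient learners with advice exist if $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. With no assumption, one can learn with inverse-polynomial success probability (Theorem 4).
- The endpoints behave differently. Learning takes polynomial time for $p=1$, and quasi-polynomial time for $p=\infty$ and finite $R$ (Proposition 2).

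### 1.2 Related Work and Comparison

The closest results are those of SVXY. To our knowledge, their question has remained open. Cohen et al. (2024), Trachtenberg and Rosenfeld (2025) and Filmus et al. (2026) develop the statistical theory of strategic learning. Hardt et al. (2016) prove that near-optimal strategic classifiers are NP-hard to find for general cost functions. In our lower bound, the cost is a fixed norm and a perfect linear classifier exists.

In adversarial learning, halfspaces are efficiently learnable (Awasthi et al., 2019), and improper learning can be statistically necessary for other classes (Montasser et al., 2019). Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks that are hard to learn robustly, in the statistical query model or under cryptographic assumptions. For ordinary PAC-learning there are barriers to basing such hardness on worst-case assumptions (Applebaum et al., 2008). Our hardness has a different source. Predicting $y$ from $(x,r)$ is easy, and the difficulty lies in publishing a rule that makes the points sort themselves accordingly.

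Several ingredients come from earlier work.

- The convex relaxation and threshold shift in Theorem 2 adapt the algorithm of SVXY.
- Encoding two-prover games as quadratic programs or as norm maximization goes back to Bellare and Rogaway (1995) and Brieden (2002). Lemma 3 is a version of this idea.
- The complexity of singling out one NP witness was studied by Valiant and Vazirani (1986), Hemaspaandra et al. (1996) and Dell et al. (2013). Their work motivates Theorems 3 and 4.
- Our two hard distributions resemble the hiding and binding modes of a commitment scheme (Damgård and Nielsen, 2002). We use the minimax theorem much as Drucker (2015) does.

## 2 Model

**Basic Setup.** A data point is a triple $(x,y,r)\in\mathbb R^d\times\{\pm1\}\times R$. It is *positive* or *negative* according to $y$. Moving from $x$ to $z$ costs $c(z;x)=l(z-x)$ for a norm $l$. We assume that the dual norm $l^*$ can be evaluated at rational vectors to accuracy $2^{-t}$, in time polynomial in $t$ and the input length. This holds for $\ell_p$ when $p\ge 1$ is rational or infinite.

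**Manipulation at Test Time.** Training points are unaltered and include $r$. Under a classifier $h:\mathbb R^d\to\{\pm1\}$, a test point with $r=0$ receives $h(x)$. A test point with $r\neq0$ receives

- $\operatorname{sgn}(r)$, if $h(z)=\operatorname{sgn}(r)$ for some $z$ with $c(z;x)<|r|$;
- $-\operatorname{sgn}(r)$, if $h(z)=-\operatorname{sgn}(r)$ for all $z$ with $c(z;x)\le|r|$.

The remaining case is a tie, and our results hold however ties are broken. The loss of $h$ on a distribution $\mathcal D$ is the probability that the received label differs from $y$.

For an affine function $f(z)=w\cdot z+b$, define its *margin* at $(x,y,r)$ as
$$M(f)=y\,\big(w\cdot x+b+r\,l^*(w)\big).$$
Over the ball $c(z;x)\le|r|$, this is the maximum of $yf(z)$ when $yr>0$, and the minimum when $yr\le0$. Hence $\operatorname{sgn}f$ is correct on the point if $M(f)>0$, and wrong if $M(f)<0$.

### 2.1 Efficient Strategic Learning

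Like SVXY, we study computation on separable data. One parameter records the precision.

**Definition 1.** Let $Q\ge2$ be an integer with $\|z\|_\infty/Q\le l(z)\le Q\|z\|_\infty$ for all $z$, and put $\gamma=1/Q$. A distribution is *$Q$-separable* if, throughout its support,

1. $r$ and the coordinates of $x$ are multiples of $\gamma$ in $[-Q,Q]$; and
2. one pair $(w^*,b^*)$ with $l^*(w^*)=1$ has margin at least $\gamma$.

Running times will be polynomial in $\log Q$, so the margin may be exponentially small.

The output must be restricted computationally, since otherwise the classifier could solve SERM itself.

**Definition 2.** A representation of classifiers by strings is *admissible* if the following problem is in $\mathsf{NP}$: given $h$, a label $y$ and a closed rational box, does $h$ equal $y$ somewhere in the box?

This includes halfspaces, decision trees and ReLU networks with rational weights. It also includes arbitrary Boolean circuits applied to binary digits of the features and to rational linear tests. In each case one guesses a polyhedral piece and solves a linear program.

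**Definition 3.** An *efficient PAC-learner* is a randomized algorithm that receives $d,Q,\epsilon,\delta$ and samples from a $Q$-separable distribution. It runs in time $\operatorname{poly}(d,\log Q,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it outputs a classifier of loss at most $\epsilon$ in a fixed admissible representation. A learner *with advice* also receives a string of polynomial length that depends only on $d,Q,\epsilon,\delta$.

## 3 Efficient Learning Beyond SERM

SVXY call an instance *essentially adversarial* if $r\le r'$ for all points $(x,+1,r)$ and $(x',-1,r')$. We relax this as follows.

**Definition 4.** A distribution is *sign-wise essentially adversarial* if $r\le r'$ for all points $(x,+1,r)$ and $(x',-1,r')$ in its support with $rr'>0$.

The condition is automatic when $R$ has at most one value of each sign.

**Theorem 2.** *For every norm cost as in Section 2, sign-wise essentially adversarial distributions are efficiently PAC-learnable from $O\big(\epsilon^{-1}(d\log\frac2\epsilon+\log\frac2\delta)\big)$ samples.*

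*Proof Sketch.* One convex program yields three parallel halfspaces, one for each value of $\operatorname{sgn}(r)$. We interleave them in thin stripes. A point that wants its true label can reach the stripe meant for it. A point that wants the wrong label fails against all three halfspaces. The proof is in Appendix A. ∎

A linear output cannot achieve this guarantee.

**Proposition 1.** *For every rational $p\in(1,\infty)$ and every $R\subseteq\mathbb Q$ with $|R|\ge2$, SERM under the $\ell_p$ cost is NP-hard on separable inputs. No efficient PAC-learner outputs linear classifiers unless $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix B.4.

## 4 The Complexity of General Preferences

### 4.1 Hardness for Every Learner

We now strengthen both cases of Theorem 5 of SVXY from SERM to all efficient learners.

**Theorem 3.** *Fix a rational $p\in(1,\infty)$. In each of the following situations, an efficient PAC-learner, even with advice, implies $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

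1. *The cost is $\|z-x\|_p$, and $R$ contains two distinct nonzero rationals of the same sign.*
2. *$R=\{1\}$, and the cost is $2\|z-x\|_p$ if $\frac14\le\|x\|_p\le\frac34$ and $\|z-x\|_p$ otherwise.*

*This holds already for $\delta=1/3$, $\epsilon=\Theta(d^{-2})$ and $Q=d^{O(1)}$.*

Situation 2 is essentially adversarial. To apply Definition 1 there, a point with doubled cost is treated as a point with preference $1/2$.

*Proof Sketch.* We use one positive point with the larger preference. The classifier must accept some $z$ in its ball. Negative balls of the same radius impose linear inequalities on a vector $u$ encoded by $z$, and one smaller ball forces $u$ to be long. These conditions make $u$ select satisfiable instances from the rows of an array of Label Cover instances. For each selection $v$ we add a negative point of exponentially small mass, which is misclassified when $u$ resembles $v$.

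If only one selection $v^*$ is satisfiable, every accurate classifier misclassifies the point of $v^*$. If all selections are satisfiable, an accurate classifier rarely misclassifies the point of a random $v^*$. Misclassification has a short witness, and a hybrid argument turns these witnesses into proofs of unsatisfiability. The proof is in Appendix B. ∎

### 4.2 Limits of the Lower Bound

**Theorem 4.** *For every norm cost as in Section 2 and every $R\subseteq\mathbb Q$:*

1. *If $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, there is an efficient PAC-learner with advice.*
2. *Unconditionally, an algorithm running in time $\operatorname{poly}(d,\log Q,1/\epsilon)$ outputs an admissibly represented classifier that has loss at most $\epsilon$ with probability $\Omega(1/(d\log(dQ)))$.*

*Proof Sketch.* The learner singles out one SERM solution without finding it. A test point may write that solution, with a certificate, into the low-order digits of its feature. The classifier checks the certificate and then applies the solution. The proof is in Appendix C. ∎

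**Remark.** In ordinary PAC-learning, inverse-polynomial confidence can be amplified by validation (Haussler et al., 1991). By Theorems 3 and 4, no such amplification exists for strategic linear classification unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

**Proposition 2.** *Under the $\ell_1$ cost, there is an efficient PAC-learner for every $R\subseteq\mathbb Q$. Under the $\ell_\infty$ cost, for every fixed finite $R\subseteq\mathbb Q$, there is a PAC-learner running in time $(d+1)^{O(\log(2/(\epsilon\delta)))}\operatorname{poly}(\log Q)$.*

The proof is in Appendix D.

## 5 Summary

Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. For rational $1<p<\infty$, strategic linear classification under the $\ell_p$ cost is then efficiently learnable exactly when $R$ has at most one value of each sign. Disagreement about which label is desirable can be handled efficiently, whereas different strengths of the same preference cannot.

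Some questions remain. Our lower bound uses inverse-polynomial $\epsilon$ and concerns deterministic classifiers. It does not address constant $\epsilon$ or randomized classifiers. We do not know whether the $\ell_\infty$ cost admits a polynomial-time learner for every $R$. Finally, our non-linear classifiers rely on the model's assumption of exact best responses, and noisy responses may lead to a different boundary.

## Appendix A. Proof of Theorem 2

### A.1 Splicing Halfspaces

Let $K=\lceil\log_2(32Q)\rceil$ and $L\ge1$. Define
$$\operatorname{tag}(z)=\lfloor2^{K+L}Qz_1\rfloor\bmod2^L.$$
The tag has period $2^{-K}/Q$ in $z_1$ and takes every value in each period. Unaltered features have tag $0$.

Suppose a circuit assigns to each tag $t$ a rational affine function $g_t$ whose weight vector has dual norm at most $2$. The *splice* is the classifier $h(z)=\operatorname{sgn}g_{\operatorname{tag}(z)}(z)$. Splices are admissible: guess $\lfloor2^{K+L}Qz_1\rfloor$, evaluate the circuit and solve a linear program.

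**Lemma 1.** *The splice is correct on a point of a $Q$-separable distribution in each of these cases:*

1. *$r=0$ and $M(g_0)>0$;*
2. *$yr<0$ and $M(g_t)>0$ for all $t$;*
3. *$yr>0$ and $M(g_t)\ge\gamma/4$ for some $t$.*

*Proof.* Case 1 holds because $\operatorname{tag}(x)=0$. In case 2, every $yg_t$ is positive on the whole ball $c(z;x)\le|r|$.

In case 3 we have $|r|\ge\gamma$. Some $z'$ of cost at most $|r|-\gamma/32$ satisfies $yg_t(z')\ge\gamma/4-\gamma/16$. Change its first coordinate by less than one period to reach a point $z$ with tag $t$. This costs less than $2^{-K}\le\gamma/32$ and changes $g_t$ by at most $\gamma/16$. Thus $c(z;x)<|r|$ and $h(z)=y$. ∎

### A.2 The Relaxation

Call $y(w\cdot x+b+r)$ the *score* of $(w,b)$ at $(x,y,r)$. It equals the margin when $l^*(w)=1$. A pair *fits* if its score is at least $\gamma/2$ on every training point.

For each pair, the condition that the score is at least $\gamma/2$ defines a halfspace in the vector $(yx,y,yr)\in\mathbb R^{d+2}$. We use the $\epsilon$-net theorem (Blumer et al., 1989): for a family of VC-dimension $V$, a sample of size $O(\epsilon^{-1}(V\log\frac2\epsilon+\log\frac2\delta))$ meets every member of mass above $\epsilon$, with probability at least $1-\delta$. So, with the sample size of Theorem 2, the following event has probability at least $1-\delta/2$.

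> **(G)** For every fitting pair, the points with score below $\gamma/2$ have mass at most $\epsilon/4$.

A rational fitting pair with $l^*(w)\le1$ can be found in polynomial time. Since $|w^*\cdot x+r|\le2Q^2$, we may clip $b^*$ to $[-3Q^2,3Q^2]$ and keep margin $\gamma$. The least training score is concave in $(w,b)$, and its maximum over
$$\{(w,b):l^*(w)\le1,\ |b|\le3Q^2\}$$
is at least $\gamma$. This body has a weak membership oracle. It also has known inner and outer balls, because $\|w\|_1/Q\le l^*(w)\le Q\|w\|_1$. Over such a body, the ellipsoid method optimizes to accuracy $2^{-t}$ in time polynomial in $t$ and the input size (Grötschel et al., 1988, Chapter 4). Shrinking the output slightly restores exact feasibility and keeps all training scores at least $\gamma/2$.

Fix this pair. Put $\alpha=l^*(w)\le1$ and compute a rational $\tilde\alpha$ within $1/(4Q^2)$ of $\alpha$. For $|\theta|\le Q$, let
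$$f_\theta(z)=w\cdot z+b+\theta(1-\tilde\alpha).$$
Then
$$M(f_\theta)=y(w\cdot x+b+r)+y(\theta-r)(1-\alpha)+y\theta(\alpha-\tilde\alpha).$$
Consequently,
$$\text{score}\ge\gamma/2\ \text{ and }\ y\theta\ge yr\quad\Longrightarrow\quad M(f_\theta)\ge\gamma/4.\tag{1}$$

### A.3 The Learner

From the training points, compute
$$\theta_+=\max\big(\{0\}\cup\{r_i:y_i=+1\}\big),\qquad\theta_-=\min\big(\{0\}\cup\{r_i:y_i=-1\}\big).$$
Output the splice with $L=2$, $g_0=g_3=f_0$, $g_1=f_{\theta_+}$ and $g_2=f_{\theta_-}$.

By the $\epsilon$-net theorem for half-lines, with probability at least $1-\delta/2$ each of the sets $\{y=+1,\ r>\theta_+\}$ and $\{y=-1,\ r<\theta_-\}$ has mass at most $\epsilon/4$. Consider a point of the support that lies outside these sets and has score at least $\gamma/2$.

- If $r=0$, then (1) applies to $\theta=0$.
- If $yr>0$, then (1) applies to $\theta_+$ when $y=+1$, and to $\theta_-$ when $y=-1$.
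- If $y=-1$ and $r>0$, Definition 4 gives $\theta_-\le0\le\theta_+\le r$. If $y=+1$ and $r<0$, it gives $r\le\theta_-\le0\le\theta_+$. In both cases (1) applies to all three thresholds.

By Lemma 1 the point is classified correctly. Together with (G), this gives loss at most $3\epsilon/4$ with probability at least $1-\delta$. ∎

## Appendix B. Proof of Theorem 3

Negating labels, preferences and classifiers exchanges the two signs. So we fix rational preferences $0<r_1<r_2$ and put $\rho=r_1/r_2$. Implicit constants may depend on $p,r_1,r_2$. We write $|u|$ for the Euclidean norm.

### B.1 Encoding Inequalities by Balls

A *test* on $u\in\mathbb R^k$ is an inequality $a\cdot u\le\beta$, where $a\in\{0,\pm1\}^k$ and $\beta$ is an integer with $|\beta|\le k$.

**Lemma 2.** *Let $k$ be large, $d=k+1$ and $T\in\{1,\dots,k\}$. There are an integer $Q=k^{O(1)}$ with $Q\ge d$, a rational $\kappa\ge1/Q$, and the following data points in dimension $d$:*

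- *the* anchor *$(0,+1,r_2)$;*
- *$\Theta(k^2)$ negative* frame points, *one with preference $r_1$ and the others with preference $r_2$;*
- *for each test, a negative point with preference $r_2$.*

*Each point is computable in polynomial time and satisfies item 1 of Definition 1. Say that $(x,-1,r)$* covers *$z$ if $\|z-x\|_p\le r-\kappa$. Then:*

**(Completeness)** *If $u^*\in\{0,1\}^k$ has $T$ ones, some pair $(w,b)$ with $l^*(w)=1$ has margin at least $\kappa$ on the anchor, the frame points, and the points of all tests that $u^*$ satisfies.*

**(Soundness)** *Suppose that $\|z\|_p\le r_2+\kappa$ and no frame point covers $z$. Then there is $u\in\mathbb R^k$ with $|u|^2\ge\rho T-1$ such that $z$ is covered by the point of every test with $a\cdot u\ge\beta+1/k$.*

*Proof.* Let $\tau=k^{-C}$ for a sufficiently large integer constant $C$. The notation $O^*(\cdot)$ hides a power of $k$ whose exponent does not depend on $C$.

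We work with the norm $N_p(z)=d^{-1/p}\|z\|_p$ and preferences $\rho$ and $1$, and prove both claims with slack $2\tau^3$. Afterwards we multiply features by $r_2d^{-1/p}$ and preferences by $r_2$, and set $\kappa=r_2\tau^3$. We take $Q\ge d/\kappa$ divisible by the denominators of $r_1$ and $r_2$, and round each coordinate to within $1/Q$. The anchor stays at $0$ and every other feature moves by at most $\kappa$, which gives the lemma as stated.

**Local coordinates.** Let $\langle v,v'\rangle=\frac1d\sum_iv_iv'_i$, let $\mathbf 1$ be the all-ones vector, and put $\bar v=\langle v,\mathbf 1\rangle$. For $r\in\{\rho,1\}$ and $\|v\|_\infty\le\rho/2$, expand each $(r+v_i)^p$, average, and take the $p$-th root. This gives
$$N_p(r\mathbf 1+v)=r+\bar v+\frac{p-1}{2r}\big(\langle v,v\rangle-\bar v^2\big)+O(\|v\|_\infty^3).\tag{2}$$
By scaling an explicit orthonormal basis, choose a linear bijection $E:\mathbb R^k\to\mathbf 1^\perp$ with $(p-1)\langle Eu,Eu'\rangle=2u\cdot u'$. Write
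$$[u,s]=\tau Eu+\tau^2s\mathbf 1.$$
Whenever $\|[u,s]\|_\infty=O^*(\tau)$, equation (2) becomes
$$N_p(r\mathbf 1+[u,s])=r+\tau^2\big(s+|u|^2/r\big)+O^*(\tau^3).\tag{3}$$

**The points.** The frame consists of

- (F1) $x=-\mathbf 1$, with preference $1$;
- (F2) $x=\tau(e_i-e_j)-(p+1)\tau^2\mathbf 1$ for all $i\ne j$, with preference $1$;
- (F3) $x=(1-\rho)\mathbf 1+[0,(1-\rho)(T-1)]$, with preference $\rho$.

Let $\omega=1/(2k^2)$. The point of the test $a\cdot u\le\beta$ has feature $x=[\omega a,-\omega(2\beta+1/k)]$ and preference $1$.

**Completeness.** Let $p'$ be the conjugate exponent, so that $N_{p'}$ is dual to $N_p$ under $\langle\cdot,\cdot\rangle$. Put $w=\mathbf 1+\tau(p-1)Eu^*$. Since $(p-1)(p'-1)=1$, equation (2) for $p'$ gives $N_{p'}(w)=1+\tau^2T+O^*(\tau^3)$.

Define $\Phi(x,r)=\langle w,x\rangle+(r-1)N_{p'}(w)$. It equals $0$ at the anchor and $-1$ at (F1). For $x=(1-r)\mathbf 1+[a',s]$,
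$$\Phi(x,r)=\tau^2\big(s+2a'\cdot u^*-(1-r)T\big)+O^*(\tau^3).$$
We bound the coefficient of $\tau^2$ in each remaining case.

- For (F2), $|a'|^2=(p-1)/d$. The coefficient is at most $-(p+1)+2\sqrt{p-1}\le-1$.
- For (F3), it equals $-(1-\rho)$.
- For a test satisfied by $u^*$, it equals $\omega(2a\cdot u^*-2\beta-1/k)\le-1/(2k^3)$.

So $\Phi/N_{p'}(w)\le-\tau^2/(8k^3)$ on all these negative points. The function
$$z\mapsto\frac{\langle w,z\rangle}{N_{p'}(w)}-1+\frac{\tau^2}{16k^3}$$
has a linear part of dual norm $1$. Its margin on these points and on the anchor is at least $\tau^2/(16k^3)\ge2\tau^3$.

**Soundness: locating $z$.** Suppose $N_p(z)\le1+2\tau^3$, and $N_p(z-x)\ge r-2\tau^3$ for every frame point. From (F2),
$$N_p\big(z-\tau(e_i-e_j)\big)\ge1-O(\tau^2).$$
In particular $N_p(z)=1+O(\tau)$. With $\varphi(t)=|t|^p$, taking $p$-th powers gives
$$\varphi(z_i-\tau)+\varphi(z_j+\tau)\ge\varphi(z_i)+\varphi(z_j)-O(d\tau^2).$$
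By convexity of $\varphi$,
$$\varphi'(z_i-\tau)-\varphi'(z_j+\tau)\le O(d\tau)\qquad\text{for all }i\ne j.\tag{4}$$

Let $z_i$ be a coordinate of largest absolute value, so that $0.9\le|z_i|\le2d$. Suppose first that $z_i>0$. The function $\varphi'$ is increasing on $\mathbb R$, and $\varphi''=\Omega(1/d)$ on $[1/2,2d]$. Hence (4) gives
$$z_i-\tau-\max\{z_j+\tau,\,1/2\}\le O(d^2\tau).$$
The maximum cannot be $1/2$, so every $z_j$ is within $O^*(\tau)$ of $z_i$. Since $N_p(z)=1+O(\tau)$, we get $\|z-\mathbf 1\|_\infty=O^*(\tau)$.

The system (4) is invariant under $z\mapsto-z$. So $z_i<0$ would give $\|z+\mathbf 1\|_\infty=O^*(\tau)$, which (F1) excludes.

**Soundness: decoding $z$.** Write $z=\mathbf 1+[u,s]$. Applying (3) to the anchor and to (F3) gives
$$s+|u|^2\le O^*(\tau),\qquad s-(1-\rho)(T-1)+|u|^2/\rho\ge-O^*(\tau).$$
Subtracting, we get $|u|^2\ge\rho(T-1)-O^*(\tau)\ge\rho T-1$.

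Let $x$ be the feature of a test with $a\cdot u\ge\beta+1/k$. By (3),
$$\frac{N_p(z-x)-1}{\tau^2}=s+|u|^2+\omega\Big(2\beta+\frac1k-2a\cdot u\Big)+\omega^2|a|^2+O^*(\tau).$$
The right side is at most $-\omega/k+\omega^2k+O^*(\tau)=-1/(4k^3)+O^*(\tau)$. Hence $N_p(z-x)\le1-2\tau^3$. ∎

### B.2 Arrays of Label Cover Instances

A Label Cover instance $I$ consists of a bipartite graph without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $e=(A,B)$ if $\pi_e(\sigma_A)=\sigma_B$. Let $\operatorname{val}(I)$ be the largest fraction of edges that a labeling satisfies.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form).

> For every $\eta>0$ there are a finite alphabet $\Sigma$ and an integer $\Delta$ such that, on instances with all left degrees equal to $\Delta$, it is NP-hard to distinguish $\operatorname{val}=1$ (YES) from $\operatorname{val}\le\eta$ (NO).

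Fix $\eta=\rho/4$. Consider an array $(I_{j,i})$ with $n'$ rows and a constant number $q$ of columns, in which every instance has left vertices $1,\dots,n$. Introduce a variable $u_{j,i,A,\sigma}$ for each cell $(j,i)$, left vertex $A$ and label $\sigma$. Put
$$k=n'qn|\Sigma|,\qquad T=n'n,\qquad\lambda_{j,i}=\sum_\sigma u_{j,i,1,\sigma}.$$
The *structural tests* are as follows, with each equality written as two tests.

1. Every variable is nonnegative.
2. $\sum_i\lambda_{j,i}=1$ for all $j$, and $\sum_\sigma u_{j,i,A,\sigma}=\lambda_{j,i}$ for all $j,i,A$.
3. In each cell $(j,i)$, let $(A_B,B)=e_B$ be the first edge at the right vertex $B$. For every edge $e=(A,B)$ and label $\sigma'$,
$$\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}u_{j,i,A,\sigma}=\sum_{\sigma:\,\pi_{e_B}(\sigma)=\sigma'}u_{j,i,A_B,\sigma}.$$

Each structural test involves $O(1)$ variables. Counting repeated and trivial tests, their number is $O(k)$ and does not depend on the instances.

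Call $v\in[q]^{n'}$ *satisfiable* if every $I_{j,v_j}$ is a YES instance. In that case, let $u^v$ be the indicator vector of satisfying labelings in the cells $(j,v_j)$, with zeros in all other cells. It has $T$ ones and satisfies all structural tests.

**Lemma 3.** *If $u$ satisfies every structural test up to an additive $1/k$, then*
$$|u|^2\le n\sum_{j,i}\lambda_{j,i}\operatorname{val}(I_{j,i})+O(1).$$

*Proof.* Replace $u$ by its positive part. Both sides change by $O(1)$, and the tests still hold up to $O(1/k)$.

Fix a cell and drop its indices. Let $\sigma_A$ maximize $u_{A,\sigma}$, and let $P_B(\sigma')$ be the right side of test 3. Since $\sum_\sigma u_{A,\sigma}\le1+O(1/k)$, every edge $e=(A,B)$ satisfies
$$\sum_\sigma u_{A,\sigma}^2\le u_{A,\sigma_A}+O(1/k)\le P_B(\pi_e(\sigma_A))+O(1/k).$$
Each $P_B$ is nonnegative and has total mass at most $\lambda+O(1/k)$. Label $B$ by the most frequent value of $\pi_e(\sigma_A)$ among its edges. The average of $P_B(\pi_e(\sigma_A))$ over all edges is then at most $\lambda+O(1/k)$ times the fraction of edges that this labeling satisfies. By left regularity,
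$$\frac1n\sum_{A,\sigma}u_{A,\sigma}^2\le\lambda\operatorname{val}(I)+O(1/k).$$
Multiply by $n$ and sum over the at most $k/n$ cells. ∎

### B.3 From a Learner to Proofs of Unsatisfiability

Let $n$ be large, $n'=n$ and $q=\lceil8/\rho\rceil$. For $v\in[q]^n$, the *index test* of $v$ is
$$\sum_j\lambda_{j,v_j}\le\lfloor\rho n/4\rfloor.$$
Let $x_v$ be the feature of its point in Lemma 2.

**The distribution.** Call the anchor, the frame points and the points of the structural tests *basic*. Their number $F=\Theta(d^2)$ depends only on $n$. For an array $\mathbf I$, let $\mathcal D_{\mathbf I}$ draw a uniform basic point with probability $1/2$. Otherwise it draws $(x_v,-1,r_2)$ for a uniform $v\in[q]^n$.

Suppose $v^\circ$ is satisfiable. The vector $u^{v^\circ}$ violates the index test of $v$ only if $v$ agrees with $v^\circ$ in more than $\rho n/4$ rows. The expected agreement is at most $\rho n/8$. By Hoeffding's inequality, a violation has probability at most $e^{-\rho^2n/32}$.

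Let $\mathcal D'$ be defined like $\mathcal D_{\mathbf I}$, with $v$ conditioned on no violation. By completeness, $\mathcal D'$ is $Q$-separable. Its total variation distance from $\mathcal D_{\mathbf I}$ is $e^{-\Omega(n)}$.

Run the supposed learner on $\mathcal D_{\mathbf I}$ with $\epsilon=1/(4F)$ and $\delta=1/3$, stopping it at its time bound $n^{O(1)}$. Its samples can be coupled to agree with samples from $\mathcal D'$, except with probability $o(1)$. Hence, whenever $\mathbf I$ has a satisfiable selection, the output $h$ has both of the following properties with probability at least $2/3-o(1)$.

- (H1) It is correct on every basic point, since each has mass at least $1/(2F)>\epsilon$.
- (H2) It misclassifies $(x_v,-1,r_2)$ for only an $o(1)$ fraction of all $v$.

**An NP predicate.** Let $W(h,v)$ assert that there is $z'\in\frac{\kappa}{8d}\mathbb Z^d$ such that

- a fixed polynomial-time approximation of $\|z'-x_v\|_p$, accurate to $\kappa/8$, is at most $r_2-\kappa/2$; and
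- $h$ equals $+1$ somewhere in the box $z'+[-\frac\kappa{8d},\frac\kappa{8d}]^d$.

By admissibility, $W\in\mathsf{NP}$. Every point of the box is within $\ell_p$ distance $\kappa/8$ of $z'$. So if $W(h,v)$ holds, then $h$ accepts a point within $r_2-\kappa/4$ of $x_v$, and it misclassifies $(x_v,-1,r_2)$. Conversely, if $h$ accepts a point covered by $(x_v,-1,r_2)$, then the nearest grid point witnesses $W(h,v)$.

**Two experiments.** Let $\mu$ and $\nu$ be arbitrary distributions on YES and NO instances, respectively, with $n$ left vertices. Draw $v^*\in[q]^n$ uniformly, fill the cells independently as described below, and run the learner. Accept if $W(h,v^*)$ holds.

*Experiment 0: every cell is drawn from $\mu$.* Here $v^*$ is independent of $h$. By (H2), the acceptance probability is at most $1/3+o(1)$.

*Experiment 1: the cells $(j,v_j^*)$ are drawn from $\mu$, and all others from $\nu$.* Suppose (H1) holds. Since the anchor is classified correctly, $h(z)=+1$ for some $z$ with $\|z\|_p\le r_2$. No negative basic point covers $z$.

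Soundness therefore gives a vector $u$ with $|u|^2\ge\rho n^2-1$ that satisfies the structural tests up to $1/k$. We have $\lambda_{j,i}\ge-O(1/k)$ and $\sum_i\lambda_{j,i}\le1+1/k$, so Lemma 3 yields
$$\rho n^2-1\le n\sum_j\lambda_{j,v^*_j}+\eta n^2+O(1).$$
Thus $\sum_j\lambda_{j,v_j^*}\ge3\rho n/4-o(1)$, and $u$ violates the index test of $v^*$ by more than $1/k$. By soundness, the point of that test covers $z$, so $W(h,v^*)$ holds. The acceptance probability is at least $2/3-o(1)$.

**Hybrids.** Pass from Experiment 0 to Experiment 1 by switching the $n(q-1)$ unselected cells from $\mu$ to $\nu$, one at a time. No guarantee on the learner is needed in the intermediate experiments. Some step raises the acceptance probability by at least $1/(4nq)$.

At that step, use averaging to fix $v^*$, all other cells, the indices of the sampled points and the learner's coins. Also fix the advice, which depends only on $n$. What remains is a nondeterministic circuit $\Gamma$ that reads the instance in the switched cell and satisfies
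$$\mathbb E_{I\sim\nu}\,\Gamma(I)-\mathbb E_{I\sim\mu}\,\Gamma(I)\ge\frac1{4nq}.\tag{5}$$
Its size is bounded by a polynomial in $n$ that does not depend on $\mu$ or $\nu$.

**Minimax.** Consider the finite zero-sum game in which one player picks a nondeterministic circuit $\Gamma$ of this size. The other picks a NO instance $I$ and a YES instance $I'$. The payoff is $\Gamma(I)-\Gamma(I')$.

The payoff against a mixed strategy of the second player depends only on its two marginals. So (5) shows that the value of the game is at least $1/(4nq)$. By the minimax theorem, one distribution on circuits accepts every NO instance with probability at least $1/(4nq)$ higher than it accepts any YES instance.

There are $2^{O(n\log n)}$ instances. By Hoeffding's inequality and a union bound, there are polynomially many circuits and a threshold with the following property: the number of accepting circuits exceeds the threshold on every NO instance and on no YES instance. Exceeding the threshold is certified by giving witnesses for enough of the circuits.

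So the NO instances are separated from the YES instances by nondeterministic circuits of polynomial size. Small $n$, and sizes with no YES or no NO instance, are handled trivially. By NP-hardness, $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. This proves Situation 1.

**Situation 2.** Take $r_1=1/2$ and $r_2=1$. The point (F3) has $\|x\|_p=1/2+o(1)$, and every other point has norm $o(1)$ or $1+o(1)$. Give every point preference $1$ and use the cost of Situation 2. Each point can then reach exactly the same features as before, so the same proof applies. ∎

### B.4 Proof of Proposition 1

When $l^*(w)=1$, adding a constant to all preferences and subtracting it from $b$ preserves all margins. So it suffices to prove a gap in margins for two preferences $0<r_1<r_2$. Shifting back increases $Q$ by only a constant factor.

Given a Label Cover instance with $n$ large, take $n'=q=1$. Form the anchor, the frame points and the points of the structural tests. For a YES instance, completeness gives a pair with $l^*(w)=1$ and all margins at least $\kappa$.

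Conversely, suppose that $f(z)=w\cdot z+b$ has $l^*(w)=1$ and all margins above $-\kappa$. The anchor gives a point $z$ with $\|z\|_p\le r_2+\kappa$ and $f(z)>0$. Any $z'$ covered by one of the negative points has $f(z')\le f(x)+r-\kappa<0$, so $z$ is not covered. Lemmas 2 and 3 give $\rho n-1\le n\operatorname{val}(I)+O(1)$. Hence $I$ is not a NO instance.

A linear classifier with zero loss has $w\ne0$ and nonnegative margins. We can therefore decide the instance by running SERM and approximating the normalized margins of its output to within $\kappa/4$.

For a learner with linear output, follow Pitt and Valiant (1988). Run it on the uniform distribution over these points, with $\epsilon$ below the mass of one point, and apply the same check. This is an $\mathsf{RP}$ algorithm. ∎

## Appendix C. Proof of Theorem 4

Draw a sample and compute $f_0$ as in Appendix A.2. Assume (G).

A *candidate* is a pair $g=(w,b)$ whose entries are multiples of $1/(16dQ^3)$ in $[-3Q^2,3Q^2]$. Encode candidates uniquely by $n_0=O(d\log(dQ))$ bits. A candidate is *valid* if it fits and a fixed approximation of $l^*(w)$, accurate to $1/(16Q^2)$, lies within $1/(8Q^2)$ of $1$. Validity is decidable in polynomial time.

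Rounding $(w^*,b^*)$ changes its dual norm by at most $1/(16Q^2)$ and its scores by at most $\gamma/2$. So a valid candidate exists. Every valid candidate has $|l^*(w)-1|\le1/(4Q^2)$. Its margin is therefore at least $\gamma/4$ wherever its score is at least $\gamma/2$.

A *selector* is a circuit on pairs $(g,\pi)$, where $\pi$ is a certificate, with two properties. It accepts at least one pair, and all accepted pairs contain the same valid candidate $g^\circ$.

Given a selector, build a splice as follows. If the binary expansion of the tag is a $1$ followed by an accepted pair $(g,\pi)$, use the affine function of $g$. Otherwise use $f_0$. The circuit for this splice can be written down without knowing $g^\circ$.

By (G), outside a set of mass $\epsilon/2$, both $g^\circ$ and the pair defining $f_0$ have score at least $\gamma/2$. At such a point $M(g^\circ)\ge\gamma/4$. If $yr\le0$, then also $M(f_0)\ge\gamma/4$ by (1). So Lemma 1 applies in every case, and the loss is at most $\epsilon/2$.

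It remains to construct a selector.

1. The statement "$g$ is the lexicographically first valid candidate for this sample" is in $\mathsf{coNP}$. If $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, it has a verifier circuit of polynomial size. With a fixed-length encoding of the sample, this circuit depends only on $d,Q,\epsilon,\delta$, and we take it as advice. Substituting the sample into it gives a selector.

2. Valiant and Vazirani (1986) give a randomized polynomial-time procedure that restricts a satisfiable circuit on $n_0$ inputs to exactly one of its satisfying assignments, with probability $\Omega(1/n_0)$. Apply it to the circuit that tests validity, with $\pi$ empty. Take $\delta=1/2$ in (G). ∎

## Appendix D. Proof of Proposition 2

Draw a sample as in Appendix A.2 and assume (G). Any fitting pair with $l^*(w)=1$ then has loss at most $\epsilon/4$.

**The $\ell_1$ cost.** For each coordinate $i$ and each sign, solve a linear program for a fitting pair with $\|w\|_\infty\le1$ and $w_i=\pm1$. One of these $2d$ programs is feasible. This is the usual method for maximizing $\|\cdot\|_\infty$ over a polytope (Mangasarian and Shiau, 1986).

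**The $\ell_\infty$ cost.** Let $\mathcal K$ be the polyhedron of fitting pairs with $\|w\|_1\le1$. Put $t=\lceil C_R\log(2/(\epsilon\delta))\rceil$ for a large constant $C_R$. For every set $J$ of $t$ coordinates, test whether some pair in $\mathcal K$ has $w_J=0$.

*Case 1: there is no such $J$.* Call $s\in\{\pm1\}^j$ feasible if some pair in $\mathcal K$ has $s_iw_i\ge0$ for all $i\le j$. By the separation theorem, a closed convex set that meets every closed orthant contains the origin. Hence the feasible patterns shatter no set of $t$ coordinates. By the Sauer–Shelah lemma, there are at most $(d+1)^t$ of each length.

Enumerate them by extending one coordinate at a time. For each full pattern $s$, solve a linear program for a pair in $\mathcal K$ with $s\cdot w=1$. The pattern of $w^*$ gives a solution, and every solution has $\|w\|_1=1$.

*Case 2: some pair has $w_J=0$.* Form the functions $f_\theta$ from this pair. Fix a rational $\zeta>0$ such that distinct elements of $R\cup\{0\}$ differ by at least $2\zeta$.

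For each $\theta\in R\setminus\{0\}$ and $i\in J$, independently draw a shift $s_{\theta,i}$ modulo $2|\theta|$, uniformly from a fixed equally spaced grid of spacing at most $\zeta$. Put
$$\Lambda_\theta=\{z:\operatorname{dist}(z_i,\ s_{\theta,i}+2|\theta|\mathbb Z)\le\zeta\text{ for all }i\in J\}.$$
Let $\theta(z)\in R$ be a periodic step function of one coordinate in $J$ that takes every value on each open interval of length $\zeta$. Classify $z$ by $f_{\theta(z)}$ if $\theta(z)\ne0$ and $z\in\Lambda_{\theta(z)}$. Otherwise classify it by $f_0$. This representation is admissible for the same reason as a splice.

Consider a point with score at least $\gamma/2$.

If $yr>0$, then by (1) it can make $yf_r$ positive by changing each coordinate outside $J$ by less than $|r|$. In each coordinate of $J$, it can reach an open interval of length $\zeta$ allowed by $\Lambda_r$. So it can also arrange $z\in\Lambda_r$ and $\theta(z)=r$, and it is classified correctly.

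If $yr\le0$, then by (1) an error requires its ball to meet $\Lambda_\theta$ for some $\theta$ with $y\theta<yr$. For such a $\theta$ we have $|r|\le|\theta|-2\zeta$. In each coordinate of $J$, the ball misses the allowed set for an open arc of shifts of length at least $2\zeta$, and thus with probability bounded below by a constant. The error probability at this point is therefore at most $|R|e^{-\Omega(t)}\le\epsilon\delta/4$.

By Markov's inequality, these errors have mass at most $\epsilon/2$ with probability at least $1-\delta/2$. Together with (G), the loss is at most $\epsilon$ with probability at least $1-\delta$. ∎
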